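\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Bp}{\mathit{Bp}}
\newcommand{\Bs}{\mathit{Bs}}
\newcommand{\bp}{\mathit{bp}}
\newcommand{\bs}{\mathit{bs}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{A Rate--Distortion Law for the Platform Cost\\
of Randomly Labeled Operator Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An in-network stream processing application is a tree of operators whose
leaves read data objects. In the constructive model of Benoit, Casanova,
Rehn-Sonigo and Robert, one buys the cheapest platform that sustains a given
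throughput. A processor downloads each object once for all its operators, but
its network card must also carry intermediate results. We ask how much this
sharing saves when the leaves are labeled independently at random.

Consider first $n$ unit operators, cards of bandwidth $3\le B\le n$, $K\ge 2B$
equally likely unit objects, and no other bottleneck. On every binary tree the
typical optimum has order $n/(BG)$, where $G=\min\{B,1+\ln(n/B)/\ln(K/B)\}$.
Giving each processor a connected part of the tree costs $\Omega(n/B)$.

We then treat the full model. We assume bounded weights, boundedly many
servers and processor classes, $K=O(B)$,
$(\ln n)^4\le B\le n^{1-\Omega(1)}$, lower bounds on the other capacities, and
that no card can download nearly all of the demand. Up to a $1\pm\varepsilon$
scaling of the capacities, the typical optimum is asymptotically the value of
a label-free program built on a rate--distortion function. With high
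probability, a polynomial time algorithm pays at most $1+o(1)$ times the
optimum while exceeding capacities by a factor $1+\varepsilon$. If the servers
are unconstrained, it pays at most $1+\varepsilon$ times the optimum without
exceeding any capacity, and we obtain the leading constant explicitly for
left-deep trees of identical operators.

\medskip\noindent\textbf{Keywords:} stream processing, operator mapping, shared
objects, average-case analysis, rate--distortion, approximation schemes.
\end{abstract}

\section{Introduction}

This paper is about the cost of running a large tree of operators in steady
state. The leaves read basic objects, such as sensor feeds or database
relations, which are kept up to date on remote servers. The operators are
spread over processors, and the root must deliver results at a prescribed
rate. Operator placement has been studied under several
objectives~\cite{SMW,Pietzuch,EL}. We use the constructive model of Benoit,
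Casanova, Rehn-Sonigo and Robert~\cite{BCRR}, whose objective is the price of
the processors.

In this model two kinds of traffic compete for a network card. Keeping
adjacent operators together saves the transfer of intermediate results.
Keeping together operators that read the same objects saves downloads. The
authors of~\cite{BCRR} prove NP-completeness and compare heuristics of both
kinds on trees with randomly labeled leaves. The winner is Subtree-Bottom-Up,
which gives each processor a connected part of the tree, while Object-Grouping
and Object-Availability do poorly. Their sequel~\cite{BCRR2} gives hardness
results, integer programs and heuristics for concurrent applications. We know
of no published approximation guarantee or asymptotic estimate of the optimum
for this model.

Random labels have no locality, so one might conclude that they leave nothing
for a mapping to exploit. This raises our question: \emph{what does the
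platform for a typical application cost, and how much does object sharing
save?} The saving turns out to be unbounded. Suppose that each of $m$
processors downloads a random fraction $x$ of the objects. A connected piece
of the tree with $\ell$ leaves finds a processor that already has all its
inputs as soon as $mx^\ell\gg1$. Pieces of logarithmic size can therefore be
hosted for the price of their boundary edges alone. We show that, with the
right download probabilities, this strategy is asymptotically optimal.

The closest earlier results concern independent tasks. Packing items that
share data is the subject of class-constrained packing~\cite{ST} and of
sharing-aware colocation~\cite{SSS}. Afrati et al.~\cite{Afrati} bound the
replication of inputs in MapReduce. Maheri, Namboodiri and Elia~\cite{MNE}
consider tasks that each read $j$ out of $K$ files. For fixed $j$ and dense
task sets, they determine the download of each of $m$ workers, of order
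$K/m^{1/j}$, up to a constant factor. In these works the tasks exchange no
data. Here they are cut out of a tree, and each cut is charged to the same
cards as the downloads. The cuts may depend on the labels, and they produce
only a vanishing fraction of all possible tasks.

We borrow several classical ideas. Gaining a logarithm with a table of short
blocks, and proving optimality by counting, goes back to Shannon and
Lupanov~\cite{Shannon49,Lupanov}; see also Lempel and Ziv~\cite{LZ}. Random
codebooks come from rate--distortion theory~\cite{Shannon59}, and parsing
into phrases that match a codeword is used in lossy compression~\cite{SM}.
Our rate function is the entropy of a convex corner~\cite{CKLMS}, a
generalization of K\"orner's graph entropy.

The contributions are as follows:
\begin{itemize}
\item for homogeneous instances with $K\ge2B$, we find the order of the
typical and of the worst-case optimum on every tree (Theorem~\ref{th.order});
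\item for the regular instances of Definition~\ref{def.reg}, which retain all
five constraints of~\cite{BCRR}, we determine the typical optimum and attain
it in polynomial time, both up to an arbitrarily small scaling of the
capacities (Theorem~\ref{th.main});
\item for regular instances with unconstrained servers, we remove the scaling
(Theorem~\ref{th.free}) and solve left-deep trees of identical operators
explicitly (Theorem~\ref{th.ldt});
\item on typical regular instances, we show that any mapping with one
connected part per processor loses a factor $\Omega(\log n)$
(Theorem~\ref{th.contig}).
\end{itemize}

Section~\ref{sec.models} recalls the model and Section~\ref{sec.probs} defines
the two families of instances. Section~\ref{sec.hom} treats the homogeneous
one. Section~\ref{sec.plan} introduces the label-free program and proves the
lower bound, and Section~\ref{sec.algo} gives the algorithm.
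Section~\ref{sec.results} derives the explicit results, and
Section~\ref{sec.concl} lists open cases.

\section{Models}\label{sec.models}

\subsection{Application model}

The application is a rooted tree with $n$ operators. Each has exactly two
children, so there are $n+1$ leaves. The time unit is chosen so that the
required throughput is $1$. Operator $i$ performs work $w_i$ and sends a
result of size $\delta_i$ to its parent. There are $K$ objects, and
downloading object $k$ takes bandwidth $r_k$, its \emph{rate}. Each leaf is
labeled with an object. In a \emph{random labeling} the labels are independent
and equal to $k$ with probability $p_k>0$, the \emph{popularity} of $k$. The
shape of the tree is arbitrary and fixed beforehand.

An \emph{edge} always joins two operators, and its size is the $\delta_i$ of
the child. A \emph{piece} is a connected set $Q$ of operators. We write $w(Q)$
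for its work and $\partial(Q)$ for its \emph{boundary}, the total size of the
edges with exactly one end in $Q$. The leaves of $Q$ are the leaf children of
its operators. Their number is $\ell(Q)$ and their set of labels is $\lab(Q)$.
Exactly $|Q|+1$ children of operators of $Q$ lie outside $Q$. Hence
$\ell(Q)\le|Q|+1$, at most $|Q|+2$ edges leave $Q$, and
$|Q|\le\ell(Q)+\partial(Q)$ if all sizes are at least $1$.

\subsection{Platform model}

Every object is held by one or more servers. Server $l$ has a card of
bandwidth $\Bs_l$ and a link of bandwidth $\bs_l$ to each processor.
Processors can be bought in any number. One of class $c$ has price $\cost_c$,
speed $s_c$ and card bandwidth $\Bp_c$. Any two processors share a link of
bandwidth $\bp$. The servers are \emph{unconstrained} if all $\Bs_l$ and
$\bs_l$ are infinite.

\subsection{Mapping model and constraints}

A mapping buys processors and assigns each operator to one of them. Processor
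$u$, of class $c(u)$, needs the set $A_u$ of objects read by its operators,
and downloads each from one server that holds it. Let $\beta_{u,l}$ be the
total rate that $u$ downloads from server $l$, and let $\tau_{u,v}$ be the
total size of the edges between processors $u\ne v$. The mapping is
\emph{$\lambda$-feasible} if, for all $u,v,l$,
\begin{align}
\textstyle\sum_{i\text{ on }u}w_i&\le\lambda s_{c(u)},\label{c1}\\
\textstyle\sum_l\beta_{u,l}+\sum_{v\ne u}\tau_{u,v}&\le\lambda\Bp_{c(u)},\label{c2}\\
\textstyle\sum_u\beta_{u,l}&\le\lambda\Bs_l,\label{c3}\\
\beta_{u,l}&\le\lambda\bs_l,\label{c4}\\
\tau_{u,v}&\le\lambda\bp.\label{c5}
\end{align}
For $\lambda=1$ these are constraints (1)--(5) of~\cite{BCRR}, and we say
\emph{feasible}. The least price of a feasible mapping is $\OPT$.

The \emph{pieces of a mapping} are the connected components of the operator
sets of its processors. Thus $\sum_v\tau_{u,v}$ is the total boundary of the
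pieces on $u$. A mapping is \emph{contiguous} if each processor has one piece.
Subtree-Bottom-Up only merges operators with their parents, so its mappings
are contiguous.

\section{Problem Definitions}\label{sec.probs}

A parameter $B$ sets the scale of the card bandwidths. Throughout,
\[
L=\ln(n/B),\qquad M=\frac{n}{BL}=\frac{e^L}{L}.
\]

\begin{definition}
An instance is \emph{homogeneous} if $w_i=\delta_i=r_k=1$ and $p_k=1/K$, the
servers are unconstrained, $\bp=\infty$, and there is a single class, with
price $1$, integer card bandwidth $B$ and speed $s\in\{1,2,\dots,\infty\}$.
\end{definition}

\begin{definition}\label{def.reg}
A sequence of instances with $n\to\infty$ is \emph{regular} if, for a constant
$C\ge2$:
\begin{itemize}
\item[(H1)] $(\ln n)^4\le B\le n^{1-1/C}$ and $K\le CB$, and there are at most
$C$ servers and $C$ classes;
\item[(H2)] $w_i$ and $\delta_i$ are integers in $[1,C]$, $0<r_k\le C$ and
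$1\le\cost_c\le C$;
\item[(H3)] $B/C\le\Bp_c\le CB$, \ $\bp,\bs_l\ge B/C$, \ $s_c\ge BL/C$ \ and \
$\Bs_l\ge BM/C$;
\item[(H4)] every set of objects of total rate at most $(1+1/C)\max_c\Bp_c$
has total popularity at most $1-1/C$.
\end{itemize}
\end{definition}

The optimum of a regular instance will have order $M$. The lower bounds in
(H3) are the scales at which processor speeds and server bandwidths start to
affect it. Condition (H4) excludes cards that can download nearly all of the
demand. The popularities and the placement of objects on servers are otherwise
arbitrary. By (H1),
\[
(\ln n)/C\le L\le\ln n,\qquad B/L^2\ge(\ln n)^2,\qquad BM=n/L.
\]
For regular instances, $n$ is always assumed large and implied constants
depend on $C$. ``With high probability'' (w.h.p.) refers to the random
labeling and to the random choices of the algorithm.

\section{Homogeneous Instances}\label{sec.hom}

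We cut trees with the greedy rule of Kundu and Misra~\cite{KM}.

\begin{lemma}\label{lem.cut}
Give the operators of a piece weights in $[0,2]$, of total $a$, and let
$h\ge4$. Removing at most $4a/h$ edges splits the piece into pieces of weight
at most $h$.
\end{lemma}

\begin{proof}
Visit the operators bottom-up. While the current operator and its still
attached descendants weigh more than $h$, detach the heaviest attached child
component. It weighs at most $h$ by induction, and more than
$(h-2)/2\ge h/4$. The detached components are disjoint.
\end{proof}

\begin{theorem}\label{th.order}
Consider a homogeneous instance with $n\ge B\ge3$ and $K\ge2B$, and let
\[
G=\min\Bigl\{B,\ 1+\frac{\ln(n/B)}{\ln(K/B)}\Bigr\}.
\]
\begin{itemize}
\item[(i)] For every labeling, $\OPT=O(n/s+n/(BG))$, with an absolute
constant.
\item[(ii)] For a random labeling, with probability at least $1-2^{1-n/2}$, we
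have $\OPT\ge\max\{n/s,\,n/(20BG)\}$, and every feasible contiguous mapping
costs more than $n/(20B)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa=\ln(K/B)\ge\ln2$.

(i) Let $h=\min\{s,\lfloor G/20\rfloor\}$. Any
$\min\{s,\lfloor B/3\rfloor\}$ operators fit on a processor, which settles the
case $h<4$. Let $h\ge4$, so that $B\ge G\ge80$ and $L\ge79\kappa$.
Lemma~\ref{lem.cut} gives pieces of at most $h$ operators, with total boundary
at most $8n/h$. Each has at most $j=h+1\le G/16$ leaves and boundary at most
$h+2\le B/2$.

As in~\cite{Afrati,MNE}, we split the objects into groups. We use groups of at
most $\lfloor B/(2j)\rfloor$ objects, and between $j$ and $5jK/B$ of them. A
union of $j$ groups has at most $B/2$ objects, and every $\lab(Q)$ lies in
such a union. The number of unions is at most
\[
(5eK/B)^j\le e^{5\kappa j}\le e^{5(\kappa+L)/16}\le e^{L/3}.
\]
Assign each piece to one union containing its labels. For each union, fill
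processors one after another, with at most $s$ operators and boundary at most
$B/2$ on each. Two consecutive processors together exceed one of these limits.
Hence at most $e^{L/3}+2n/s+32n/(hB)$ processors are used. Finally
$e^{L/3}=O(e^L/G)$, because $G\le1+2L$.

(ii) The bound $n/s$ is clear. For $1\le q\le n$, there are at most $(en/q)^q$
partitions into at most $q$ pieces. A \emph{description} is a partition
together with a set of $B$ objects for each piece. It \emph{fits} if each set
contains the labels of its piece, which has probability at most
$e^{-\kappa n}$. Every feasible mapping gives a description that fits.

Let $q=\lfloor n/(20B)\rfloor$, and assume $q\ge1$. The number of descriptions
with at most $q$ pieces is at most
\[
(en/q)^q(eK/B)^{Bq}\le(20e)^{n/20}e^{(1+\kappa)n/20}\le e^{\kappa n/2}.
\]
So, except with probability $2^{-n/2}$, every feasible mapping has more than
$n/(20B)$ pieces; for $q=0$ this is trivial. This proves the claim on
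contiguous mappings. A feasible mapping on $m$ processors has at most
$mB/2+1\le mB$ pieces, so it also proves the bound on $\OPT$ when $G=B$.

Otherwise $\kappa G=\kappa+L$. Let $m=\lfloor n/(20BG)\rfloor$, which we may
assume positive, and $q=mB$. We describe a mapping on at most $m$ processors
by its partition, a processor for each piece, and a set for each processor.
The number of choices is at most
\[
(en/q)^q\,m^q\,(eK/B)^{q}=e^{q(2+L+\kappa)}\le e^{4q\kappa G}\le e^{\kappa n/5}.
\]
The probability that one of them fits is at most $2^{-n/2}$.
\end{proof}

\section{A Label-Free Formulation}\label{sec.plan}

From now on the instances are regular and $1/2\le\lambda\le1+1/(2C)$.

\subsection{The rate function}

A \emph{budget} is a vector $b=(b_l)\ge0$ indexed by the servers, and
$|b|=\sum_lb_l$. Let $X(b)$ be the polytope of those $x\in[0,1]^K$ that can be
written $x_k=\sum_ly_{kl}$, where $y\ge0$, $y_{kl}=0$ unless server $l$ holds
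object $k$, and $\sum_kr_ky_{kl}\le b_l$ for all $l$. One should read $x_k$ as
the probability that a processor downloads $k$. Define
\[
H(x)=\sum_kp_k\ln\frac1{x_k},\qquad R(b)=\min_{x\in X(b)}H(x).
\]
We write $\one$ for an all-ones vector and $\one_A$ for the indicator of $A$.
Part (c) below is the usual optimality condition for the entropy of a convex
corner~\cite{CKLMS}.

\begin{lemma}\label{lem.rate}
Let $0<\eta\le1$ and $\gamma=\eta/C^2$, and put
$\hat x=(1-\gamma)x+\gamma\one$.
\begin{itemize}
\item[(a)] If $|b|\le(1+\frac1{2C})\max_c\Bp_c$, then $R(b)\ge1/C$.
\item[(b)] If $x\in X(b)$, then $\hat x\in X(b+\eta B\one)$ and
$H(\hat x)\le\min\{(1-\gamma)H(x),\ln(1/\gamma)\}$.
\item[(c)] If $x$ attains $R(b)<\infty$ and $\one_A\in X(b)$, then
$\sum_{k\in A}p_k/\hat x_k\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The maximum of $\sum p_kx_k$ over $x\in[0,1]^K$ with $\sum r_kx_k\le|b|$
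is attained with at most one fractional coordinate. The support of this
solution has rate at most $|b|+C$, so the maximum is at most $1-1/C$ by (H4).
Now use $\ln(1/x_k)\ge1-x_k$.

(b) The total rate is at most $C^2B$, so $\gamma\one\in X(\eta B\one)$.
Moreover $H$ is convex, $H(\one)=0$ and $\hat x\ge\gamma\one$.

(c) The derivative of $H$ at $x$ in the direction $\one_A-x$ equals
$1-\sum_{k\in A}p_k/x_k$, and it is nonnegative. By convexity,
$1/\hat x_k\le(1-\gamma)/x_k+\gamma$.
\end{proof}

\subsection{Plans}

A plan says how to cut the tree and how much bandwidth to spend on downloads.
It does not depend on the labels.

\begin{definition}
A \emph{$\lambda$-type} is a pair $t=(c,b)$ of a class and a budget, with
$R(b)<\infty$, $b_l\le\lambda\bs_l$ for all $l$, and positive \emph{room}
$\lambda\Bp_c-|b|$. A \emph{$\lambda$-plan} consists of a partition of the
operators into pieces, a $\lambda$-type for each piece, and a real
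multiplicity $m_t$ for each type used, such that:
\begin{itemize}
\item[(P1)] $\ell(Q)R(b)\le L$ for every piece $Q$ of type $(c,b)$;
\item[(P2)] for each type $t=(c,b)$, summing over the pieces of that type,
\[
\frac{\sum_Qw(Q)}{\lambda s_c}\le m_t
\qquad\text{and}\qquad
\frac{\sum_Q\partial(Q)}{\lambda\Bp_c-|b|}\le m_t;
\]
\item[(P3)] $\sum_{t=(c,b)}m_tb_l\le\lambda\Bs_l$ for every server $l$.
\end{itemize}
Its cost is $\sum_{t=(c,b)}m_t\cost_c$, and $\Phi(\lambda)$ is the infimum of
these costs.
\end{definition}

\begin{lemma}\label{lem.size}
There is a constant $C_0\ge1$, depending only on $C$, such that
$M/C_0\le\Phi(\lambda)\le C_0M/2$. There is a budget $b^0$ with
$|b^0|\le B/(4C)$ and $R(b^0)=O(1)$.
\end{lemma}

\begin{proof}
By (P1) and Lemma~\ref{lem.rate}(a), each piece of a plan has at most $CL$
leaves. So there are at least $n/(CL)$ pieces, each with boundary at least
$1$. Rooms are at most $2CB$, and (P2) gives $\sum m_t\ge M/(2C^2)$.

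Let $b^0=\eta_0B\one$ with $\eta_0\le1/(4C^2)$. Lemma~\ref{lem.rate}(b),
applied to $x=0$, gives $R(b^0)\le R_0=\ln(C^2/\eta_0)$. Use
Lemma~\ref{lem.cut} to cut the tree into pieces with at most $L/R_0$ leaves,
and give them all one type $(c,b^0)$. The room is at least $B/(4C)$, the total
boundary is $O(R_0BM)$ and the total work is $O(BLM)$. Hence (P2) holds with
multiplicity $O(R_0M)$, where the constant does not depend on $\eta_0$. The
left side of (P3) is $O(\eta_0R_0BM)$. It is at most $BM/(2C)$ if $\eta_0$ is
a small enough constant.
\end{proof}

\begin{theorem}\label{th.main}
Consider randomly labeled regular instances, and fix
$0<\varepsilon\le1/(4C)$. With high probability,
\[
(1-o(1))\,\Phi(1+\varepsilon)\ \le\ \OPT\ \le\ (1+o(1))\,\Phi(1-\varepsilon),
\]
and in particular $\OPT=\Theta(M)$. A randomized polynomial time algorithm
returns w.h.p.\ a $(1+2\varepsilon)$-feasible mapping of cost at most
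$(1+o(1))\OPT$.
\end{theorem}

The theorem follows from Lemma~\ref{lem.size}, Proposition~\ref{prop.lower},
and Proposition~\ref{prop.upper} with $\lambda=1\pm\varepsilon$. Until the end
of Section~\ref{sec.algo}, implied constants may also depend on $\varepsilon$.
We fix $\eta=\varepsilon/(20C^2C_0)$ and $\gamma=\eta/C^2$. By (H3),
\begin{equation}\label{eq.slack}
5C\eta B\le\tfrac\varepsilon4\min\{\Bp_c,\bs_l\},\qquad
5\eta B\cdot C_0M\le\tfrac\varepsilon4\Bs_l.
\end{equation}
A \emph{grid budget} is one whose coordinates are positive multiples of
$\eta B$. Only $O(1)$ grid budgets satisfy $|b|\le2CB$.

\subsection{Lower bound}

A mapping may choose its cuts and its downloads after seeing the labels. We
show that it nevertheless satisfies (P1) on almost all of the tree.

\begin{proposition}\label{prop.lower}
W.h.p., every feasible mapping costs at least $\Phi(1+\varepsilon)-o(M)$.
\end{proposition}

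\begin{proof}
It is enough to consider mappings of cost at most $C_0M$. For each processor
$u$, round $(\beta_{u,l})_l$ up to a grid budget $b_u$, so that
$\one_{A_u}\in X(b_u)$. Give $u$ and its pieces the type
$(c(u),b_u+2\eta B\one)$, and let $m_t$ count the processors of type $t$. Each
coordinate has grown by at most $3\eta B$. By~\eqref{eq.slack}, these are
$(1+\varepsilon)$-types with room $\Omega(B)$, condition (P2) holds, and (P3)
holds with slack $\Omega(BM)$.

Consider the $O(1)$ grid budgets $b$ with
$|b+2\eta B\one|\le(1+\varepsilon)\max_c\Bp_c$. For each, fix a minimizer
$x^b$ in the definition of $R(b)$ and let $H_b=H(\hat x^b)$.
Lemma~\ref{lem.rate}(a), and (b) applied twice, give
\begin{equation}\label{eq.Hb}
1/C\le R(b+2\eta B\one)\le(1-\gamma)H_b,\qquad H_b\le\ln(1/\gamma).
\end{equation}
Call a piece $Q$ on $u$ \emph{long} if $(1-\gamma)\ell(Q)H_{b_u}>L$. The other
pieces satisfy (P1).

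\smallskip\noindent\emph{Claim. W.h.p., in every feasible mapping of cost at
most $C_0M$, the long pieces have at most $n/\sqrt L$ leaves in total.}
\smallskip

Fix a list of at most $C_0M\le e^L$ pairs $(A,b)$, with $b$ as above and
$\one_A\in X(b)$. Say that a fixed piece $Q$ with $\ell$ leaves is
\emph{captured} if some pair of the list satisfies $\lab(Q)\subseteq A$ and
$(1-\gamma)\ell H_b>L$. Fix a budget $b$ satisfying this inequality. Let $I$
be the sum of $\ln(1/\hat x^b_k)$ over the leaves of $Q$, where $k$ is the
label of the leaf. Its terms are independent, lie in $[0,\ln(1/\gamma)]$ and
have mean $H_b$. By Hoeffding's inequality~\cite{Hoeffding},
\[
\Pr\bigl[I<(1-\gamma/2)\ell H_b\bigr]\le
\exp\Bigl(-\frac{\gamma^2H_b^2\,\ell}{2\ln^2(1/\gamma)}\Bigr).
\]
For each pair $(A,b)$ of the list, Lemma~\ref{lem.rate}(c) gives
\[
\E\bigl[e^I\,\one\{\lab(Q)\subseteq A\}\bigr]
=\Bigl(\sum_{k\in A}p_k/\hat x^b_k\Bigr)^{\ell}\le1.
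\]
By Markov's inequality, the probability that $I\ge(1-\gamma/2)\ell H_b$ and
$\lab(Q)\subseteq A$ for some such pair is at most
$e^{L-(1-\gamma/2)\ell H_b}\le e^{-\gamma\ell H_b/2}$. We sum both bounds over
the $O(1)$ budgets. Since $H_b\ge1/C$, and since capture requires
$\ell>L/\ln(1/\gamma)\to\infty$, the piece is captured with probability at
most $e^{-\sigma\ell}$, for a constant $\sigma>0$. Disjoint pieces are
captured independently.

There are $e^{O(KM)}=e^{O(n/L)}$ lists. Our mappings cut $O(BM)=O(n/L)$ edges.
So there are $e^{O(n\ln L/L)}$ ways to choose the partition and to mark some
of its pieces as long. If the marked pieces have more than $n/\sqrt L$ leaves,
they are all captured with probability at most $e^{-\sigma n/\sqrt L}$. The
long pieces of a mapping are captured by its own list $(A_u,b_u)_u$, so the
union bound proves the claim.

\smallskip
Now cut the long pieces into pieces with at most $L/\ln(1/\gamma)$ leaves,
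keeping their types. By~\eqref{eq.Hb}, (P1) holds everywhere. By
Lemma~\ref{lem.cut}, the total boundary grows by $O(n/L^{3/2})=o(BM)$. Rooms
are $\Omega(B)$, so adding $o(M)$ to each multiplicity restores (P2). The
slack in (P3) absorbs this increase. We obtain a $(1+\varepsilon)$-plan whose
cost exceeds that of the mapping by $o(M)$.
\end{proof}

\section{Algorithm}\label{sec.algo}

The heuristics of~\cite{BCRR} place the operators first and select the
downloads afterwards. Our algorithm works in the opposite order.

\begin{proposition}\label{prop.upper}
For fixed $\lambda\in[1/2,1+\varepsilon]$, a randomized polynomial time
algorithm returns w.h.p.\ a $(\lambda+\varepsilon)$-feasible mapping of cost
at most $\Phi(\lambda)+o(M)$.
\end{proposition}

The proof takes up this section. We use Chernoff's bounds in the following
form. Let $0<\xi\le1$, and consider a sum of independent variables in $[0,D]$.
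If its mean is at most $a$, it exceeds $(1+\xi)a$ with probability at most
$e^{-\xi^2a/(3D)}$. If its mean is $a$, the same bound holds for falling below
$(1-\xi)a$.

\subsection{Computing a plan}

Let $\mu=\lambda+\varepsilon/4$. Take a $\lambda$-plan of cost at most $C_0M$,
round its budgets up to the grid, and merge equal types. By~\eqref{eq.slack},
this gives a $\mu$-plan of the same cost. We may therefore restrict ourselves
to the $O(1)$ $\mu$-types with grid budgets.

For each such type $t=(c,b)$ we have $1/C\le R(b)\le\ln(1/\gamma)$. By convex
programming, compute $x^t\in X(b)$ with $H(x^t)\le(1+\gamma/4)R(b)$. Choose an
integer $d_t$ between $(1+\gamma/4)L/H(x^t)$ and $(1+\gamma/2)L/H(x^t)$. Then
$L/R(b)\le d_t\le2CL$. We relax (P1) to $\ell(Q)\le d_t$.

The relaxed problem is solved by dynamic programming. For each operator $i$,
we list the states reachable by a typed partition of its subtree. A state
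records the type and the current number of leaves of the piece containing $i$.
It also records, for every type, the work and the boundary accumulated so far.
These are $O(1)$ integers bounded by $2Cn$, so there are polynomially many
states. The states of $i$ are obtained from those of its children by deciding
which of the child edges to cut. For each state of the root, (P2) and (P3)
form a linear program in the multiplicities. We keep the cheapest solution.
It costs at most $\Phi(\lambda)$.

Finally, we use Lemma~\ref{lem.cut} to cut its pieces down to at most $L^2$
operators, keeping their types. This adds $O(n/L^2)=o(BM)$ to the total
boundary. Let $\mathcal Q_t$ be the resulting family of pieces of type $t$. It
does not depend on the labels. Every piece has $w(Q),\partial(Q)=O(L^2)$, and
the totals over $\mathcal Q_t$ satisfy
\begin{equation}\label{eq.tot}
\frac{w(\mathcal Q_t)}{\mu s_c}\le m_t,\qquad
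\frac{\partial(\mathcal Q_t)}{q_t}\le m_t+o(M),\qquad
\text{where } q_t=\mu\Bp_c-|b|+\eta B=\Theta(B).
\end{equation}

\subsection{Object downloads}

Let $z^t$ be obtained from $\hat x^t$ by raising to $1$ every coordinate with
$p_k>L/B$. These objects have total rate at most $CB/L\le\eta B$. By
Lemma~\ref{lem.rate}(b),
\begin{equation}\label{eq.z}
z^t\in X(b+2\eta B\one),\qquad z^t\ge\gamma\one,\qquad
d_tH(z^t)\le(1-\gamma/2)L.
\end{equation}
Let $y$ witness the first relation. For each type, draw
$N=\lceil e^{(1-\gamma/8)L}\rceil$ independent sets of objects, called
\emph{codewords}. Independently for each $k$, a codeword takes object $k$ from
server $l$ with probability $y_{kl}$, and omits it with probability $1-z^t_k$.
By Hoeffding's inequality, its rate from server $l$ exceeds $b_l+3\eta B$ with
probability $e^{-\Omega(B)}$. W.h.p.\ this happens for no codeword and no
server. Note that $NL^a=o(M)$ for every constant $a$.

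\subsection{Operator placement}

A codeword \emph{covers} a piece $Q$ of its type $t$ if it contains $\lab(Q)$.
Given the labels, this has probability $\pi(Q)=\prod_{k\in\lab(Q)}z^t_k$. Call
$Q\in\mathcal Q_t$ \emph{good} if $\pi(Q)\ge e^{-(1-\gamma/4)L}$.

The quantity $\ln(1/\pi(Q))$ is at most the sum of $\ln(1/z^t_k)$ over the
leaves of $Q$. This sum has at most $2CL$ independent bounded terms, and its
mean is at most $(1-\gamma/2)L$ by~\eqref{eq.z}. By Hoeffding's inequality,
$Q$ is good with probability $1-e^{-\Omega(L)}$. We break every other piece
into single operators of the same type, called \emph{fragments}. The expected
number of fragments is $ne^{-\Omega(L)}$, so w.h.p.\ their total work and
boundary are $o(n/L)$. A fragment has $\pi\ge\gamma^2$.

Every good piece and every fragment satisfies
$N\pi(Q)\ge e^{\gamma L/8}=n^{\Omega(1)}$. By Chernoff's bound, w.h.p.\ each is
covered by at least $(1-1/L)N\pi(Q)$ codewords. Call this event $\mathcal E$.
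The placement is then as follows, with all choices independent.
\begin{enumerate}
\item Each good piece and each fragment chooses a covering codeword uniformly
at random. Let $w_{tj}$ and $\partial_{tj}$ be the total work and boundary
received by codeword $j$ of type $t$.
\item For this codeword, where $t=(c,b)$, buy
\[
m_{tj}=\Bigl\lceil\max\Bigl\{\frac{w_{tj}}{\mu s_c},\
\frac{\partial_{tj}}{q_t},\ L\Bigr\}\Bigr\rceil
\]
processors of class $c$.
\item Each good piece and each fragment goes to a uniformly random processor
of its codeword. A processor downloads the objects it needs from the servers
specified by its codeword.
\end{enumerate}

\subsection{Cost}

Step 2 would be wasteful if some codewords attracted mostly work and others
mostly traffic. The next lemma excludes this.

\begin{lemma}\label{lem.bal}
Fix a type $t$, and let $(a,a_0)$ be $(w,n)$ or $(\partial,n/L)$. W.h.p.,
\[
\sum_{j=1}^N\bigl(a_{tj}-a(\mathcal Q_t)/N\bigr)_+=o(a_0).
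\]
\end{lemma}

\begin{proof}
Let $\bar a=a(\mathcal Q_t)=O(a_0)$. Fragments contribute $o(a_0)$ in total,
so we ignore them. For $Q\in\mathcal Q_t$, let $Y_{Qj}=1/\pi(Q)$ if $Q$ is
good and codeword $j$ covers it, and $Y_{Qj}=0$ otherwise. Over the labels and
the codewords, $\E Y_{Qj}=1-o(1)$ and $\E Y_{Qj}^2\le N$. For $Q\ne Q'$,
\[
\E[Y_{Qj}Y_{Q'j}]\le\E\prod_{k\in\lab(Q)\cap\lab(Q')}\frac1{z^t_k}
\le\Bigl(1+\frac{2CL^2}{\gamma B}\Bigr)^{2CL}=1+o(1).
\]
To see the second inequality, condition on $\lab(Q)$. Its objects with
$z^t_k<1$ have total popularity at most $2CL\cdot L/B$. Each of the at most
$2CL$ leaves of $Q'$ contributes a factor at most $1/\gamma$ if it carries one
of these objects, and no factor otherwise. All these estimates are uniform.
Therefore $Z_j=\sum_Qa(Q)Y_{Qj}$ satisfies
\[
\E(Z_j-\bar a)^2\le O(NL^2)\,\bar a+o(\bar a^2)=o(a_0^2).
\]
By Markov's inequality, $\frac1N\sum_j|Z_j-\bar a|=o(a_0)$ w.h.p.

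Now fix labels and codewords for which this bound and $\mathcal E$ hold, and
let $e_j$ be the conditional mean of $a_{tj}$. Then $\sum_je_j\le\bar a$ and
$(1-1/L)e_j\le Z_j/N$. Hence
\[
\sum_j(e_j-\bar a/N)_+\le\frac{\bar a}L+\frac1N\sum_j|Z_j-\bar a|=o(a_0).
\]
The conditional variance of $a_{tj}$ is $O(L^2)e_j$. By the Cauchy--Schwarz
inequality, $\E\sum_j|a_{tj}-e_j|=O(L\sqrt{N\bar a})=o(a_0)$. Markov's
inequality completes the proof.
\end{proof}

By Lemma~\ref{lem.bal}, \eqref{eq.tot} and (H3), w.h.p.
\begin{equation}\label{eq.count}
\sum_jm_{tj}\le
\max\Bigl\{\frac{w(\mathcal Q_t)}{\mu s_c},
\frac{\partial(\mathcal Q_t)}{q_t}\Bigr\}
+\frac{o(n)}{\mu s_c}+\frac{o(n/L)}{q_t}+N(L+1)\le m_t+o(M).
\end{equation}
There are $O(1)$ types, so the mapping costs at most $\Phi(\lambda)+o(M)$.

\subsection{Feasibility}

We condition on everything before Step 3, and count fragments as pieces. If
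adjacent pieces land on the same processor, the traffic only decreases.

\emph{Servers.} A processor of type $(c,b)$ downloads at most $b_l+3\eta B$
from server $l$. Together with~\eqref{eq.slack}, this gives~\eqref{c4}. By
(P3) and~\eqref{eq.count}, server $l$ sends at most
$\mu\Bs_l+3\eta BC_0M+o(BM)\le(\lambda+\varepsilon)\Bs_l$, which
gives~\eqref{c3}.

\emph{Processors.} The work and the boundary placed on a processor of type $t$
have means at most $\mu s_c$ and $q_t$. Both are sums of independent terms of
size $O(L^2)$. They exceed $(\mu+\varepsilon/2)s_c$ and $q_t+\eta B$,
respectively, with probability $e^{-\Omega(B/L^2)}=o(n^{-3})$. So
w.h.p.\ \eqref{c1} holds everywhere, and each card carries at most
\[
|b|+3C\eta B+q_t+\eta B\le\mu\Bp_c+5C\eta B\le(\lambda+\varepsilon)\Bp_c.
\]
This is~\eqref{c2}.

\emph{Links.} Contracting the pieces gives a tree, which we color properly in
black and white. Reveal the processors of the white pieces. As above, w.h.p.\
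the white boundary on each processor is $O(B)$. Fix $u\ne v$. The black pieces
choose $v$ independently, each with probability at most $1/L$. So the traffic
between white pieces on $u$ and black pieces on $v$ is a sum of independent
terms of size $O(L^2)$, with mean $O(B/L)\le B/(8C)$. It exceeds $B/(4C)$ with
probability $o(n^{-3})$. A union bound over ordered pairs gives
$\tau_{u,v}\le B/(2C)\le\lambda\bp$ for all $u\ne v$. This is~\eqref{c5}, and
Proposition~\ref{prop.upper} is proved.\qed

\section{Explicit Results}\label{sec.results}

\subsection{Unconstrained servers}

\begin{theorem}\label{th.free}
For randomly labeled regular instances with unconstrained servers,
$\OPT=(1+o(1))\Phi(1)$ w.h.p. For every fixed $\varepsilon>0$, a randomized
polynomial time algorithm returns w.h.p.\ a feasible mapping of cost at most
$(1+\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
We show that, for small $\varepsilon$ and with a constant depending only on
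$C$,
\[
\Phi(1-\varepsilon)\le\Phi(1+\varepsilon)+O(\sqrt\varepsilon\,M).
\]
Since $\Phi$ is nonincreasing and of order $M$, both claims then follow from
Theorem~\ref{th.main} and from Proposition~\ref{prop.upper} with
$\lambda=1-\varepsilon$, by taking $\varepsilon$ arbitrarily small.

Take a $(1+\varepsilon)$-plan of cost at most $C_0M$. Call a type \emph{tight}
if its room is at most $\sqrt\varepsilon B$. When $1+\varepsilon$ is replaced
by $1-\varepsilon$, any other type loses at most a fraction
$2C\sqrt\varepsilon$ of its room. Multiplying its multiplicity by
$1+O(\sqrt\varepsilon)$ restores (P2).

The pieces of tight types have total boundary $O(\sqrt\varepsilon\,n/L)$,
which also bounds their number. Each has at most $CL$ leaves. So together they
have $O(\sqrt\varepsilon\,n)$ leaves and, as $|Q|\le\ell(Q)+\partial(Q)$, work
$O(\sqrt\varepsilon\,n)$. Give them a type $(c,b^0)$ from
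Lemma~\ref{lem.size}, and cut them into pieces with at most $L/R(b^0)$ leaves.
Their total boundary is still $O(\sqrt\varepsilon\,n/L)$, so a multiplicity
$O(\sqrt\varepsilon\,M)$ suffices.
\end{proof}

\subsection{Left-deep trees}

In a left-deep tree the operators form a path. Let $\psi(z)=z(1-\ln z)$ for
$0<z\le1$, and $\psi(z)=1$ for $z\ge1$.

\begin{theorem}\label{th.ldt}
Consider randomly labeled regular instances with unconstrained servers, on
left-deep trees with $w_i=w$ and $\delta_i=\delta$. For each class $c$, let
$\theta_c$ be the unique positive solution of
\[
\sum_kr_k\,\psi(\theta_cp_k/r_k)=\Bp_c.
\]
Then w.h.p.
\[
\OPT=(1+o(1))\;n\,\min_c\Bigl(\cost_c\cdot
\max\Bigl\{\frac w{s_c},\ \frac{2\delta}{\theta_c\ln(n/B)}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
For $\theta>0$, the function $r_kx+\theta p_k\ln(1/x)$ attains its minimum on
$(0,1]$ at $x=\min\{1,\theta p_k/r_k\}$, with value $r_k\psi(\theta p_k/r_k)$.
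The least $|b|$ with $x\in X(b)$ is $\sum r_kx_k$. Therefore
\[
\min_b\bigl(|b|+\theta R(b)\bigr)=\sum_kr_k\psi(\theta p_k/r_k).
\]
The right side is continuous and increases strictly from $0$ until it reaches
$\sum r_k$, which exceeds $\Bp_c$ by (H4). So $\theta_c$ is well defined, and
\begin{equation}\label{eq.theta}
\Bp_c-|b|\le\theta_cR(b)\quad\text{for all $b$, with equality for some $b$.}
\end{equation}

By Theorem~\ref{th.free}, it remains to evaluate $\Phi(1)$. In a $1$-plan, the
two end pieces have $O(L)$ operators. Any other piece of type $t=(c,b)$ has
boundary $2\delta$ and at most $L/R(b)$ operators. By (P2), there are at most
$m_t(\Bp_c-|b|)/(2\delta)$ such pieces. By~\eqref{eq.theta}, they contain at
most $m_t\theta_cL/(2\delta)$ operators. They also contain at most $m_ts_c/w$
operators. Summing over the types gives the lower bound.

For the upper bound, take the best class $c$ and a budget $b$ with equality
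in~\eqref{eq.theta}. Then $|b|\le\Bp_c$, so $R(b)\ge1/C$ and the room is
positive. Applying~\eqref{eq.theta} to $b^0$ shows that $\theta_c=\Omega(B)$,
and so $R(b)\le\Bp_c/\theta_c=O(1)$. Cut the path into intervals of
$\lfloor L/R(b)\rfloor-1$ operators, the last one possibly shorter, all of
type $(c,b)$. The total boundary is $(2+o(1))\delta nR(b)/L$ and the room is
$\theta_cR(b)$. This plan has the stated cost.
\end{proof}

The proof identifies a download rule: object $k$ is taken with probability
$\min\{1,\theta_cp_k/r_k\}$. In the homogeneous case, random labelings are
also the worst ones, including the leading constant.

\begin{corollary}\label{cor}
Consider homogeneous left-deep instances with $s=\infty$, a fixed ratio
$K/B>1$, and $(\ln n)^4\le B\le n^{1-\Omega(1)}$. Let $\zeta\in(0,1)$ solve
$\zeta(1-\ln\zeta)=B/K$. The optimum for a random labeling (w.h.p.) and the
maximum of the optimum over all labelings are both
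\[
(2+o(1))\,\frac{n}{\zeta K\ln(n/B)}.
\]
\end{corollary}

\begin{proof}
These instances are regular and $\theta=\zeta K$, so Theorem~\ref{th.ldt}
covers random labelings. Now fix any labeling and a small $\varepsilon>0$. Cut
the path into intervals of $\lfloor(1-\varepsilon)L/\ln(1/\zeta)\rfloor-1$
operators. Draw $\lceil e^{(1-\varepsilon/2)L}\rceil=o(M)$ sets, each
containing every object independently with probability $\zeta$. An interval is
covered by none of them with probability at most $\exp(-e^{\varepsilon L/2})$.
A set has more than $\zeta K+B^{2/3}$ objects with probability
$e^{-\Omega(B^{1/3})}$. Both bounds are $o(1/n)$, so some outcome avoids all
these events.

Assign each interval to a set that covers it. A processor can host
$\lfloor(B-\zeta K-B^{2/3})/2\rfloor$ intervals of the same set, and
$B-\zeta K=\zeta K\ln(1/\zeta)$. We need at most one incomplete processor per
set. The total is at most $(2+o(1))n/((1-\varepsilon)\zeta KL)$.
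\end{proof}

\paragraph{Example.}
For $K=2B$ we get $\zeta\approx0.1867$ and an optimum of about $5.36\,M$. It
is attained by spending about $37\%$ of each card on downloads.

The constant depends on the shape of the tree. With the same parameters, take
a complete binary tree and detach its bottom subtrees with $2^j$ leaves, where
$\varrho=L/2^j\in[1,2)$. Give them a budget of total $2Be^{-\varrho}$ that
allows $x=e^{-\varrho}\one$. The remaining piece has no leaves, so its budget
can be arbitrarily small. This plan costs
$(1+o(1))\,\varrho\,\bigl(1+1/(1-2e^{-\varrho})\bigr)M$. The coefficient is
convex on $[1,2]$ and below $4.79$ at both ends. So the complete tree is
typically cheaper than the left-deep one.

\subsection{Contiguous mappings}

\begin{theorem}\label{th.contig}
For randomly labeled regular instances, w.h.p.\ every feasible contiguous
mapping costs $\Omega(\log n)\cdot\OPT$, and every optimal mapping has on
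average $\Theta(B)$ pieces per processor and $\Theta(\log n)$ operators per
piece.
\end{theorem}

\begin{proof}
Let $q=\lfloor n/(2C^2B)\rfloor$. Choose a partition into at most $q$ pieces
and, for each piece, a set of objects of rate at most $\max_c\Bp_c$. There are
at most $(en/q)^q2^{Kq}\le e^{o(n)}2^{n/(2C)}$ choices. By (H4), each fits the
labels with probability at most $e^{-n/C}$. So w.h.p.\ every feasible mapping
has more than $q$ pieces, and a contiguous one costs
$\Omega(n/B)=\Omega(LM)$. On the other hand, $\OPT=\Theta(M)$.

By Theorem~\ref{th.main} and Lemma~\ref{lem.size}, an optimal mapping costs at
most $C_0M$ w.h.p. It has $\Theta(M)$ processors and, by~\eqref{c2}, $O(BM)$
pieces. By~\eqref{eq.Hb} and the claim in the proof of
Proposition~\ref{prop.lower}, all but $o(n)$ leaves lie in pieces with at most
$CL$ leaves. So it also has $\Omega(n/L)=\Omega(BM)$ pieces.
\end{proof}

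\section{Conclusion}\label{sec.concl}

Object sharing can lower the cost of a platform even when the labels have no
structure. On regular instances it gains a logarithmic factor over all
contiguous mappings. An optimal mapping gives a processor, on average, many
unrelated pieces of logarithmic size, and the effect of the labels reduces to
the single inequality $\ell(Q)R(b)\le\ln(n/B)$.

These results do not contradict the simulations of~\cite{BCRR}. Those use small
trees, $15$ objects and results that grow toward the root, all of which lie
outside our hypotheses. We have not measured the size at which the algorithm
starts to pay off, and the degree of its running time depends on $C$ and
$\varepsilon$.

Three questions remain open. The first is the leading constant when $B$ is
bounded or $K$ is much larger than $B$; for homogeneous instances,
Theorem~\ref{th.order} gives only the order. The second is whether the
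overload in Theorem~\ref{th.main} can be avoided when the servers are
constrained. The third is the case of unbounded result sizes.

\begin{thebibliography}{99}

\bibitem{BCRR} A.~Benoit, H.~Casanova, V.~Rehn-Sonigo, and Y.~Robert,
``Resource allocation strategies for in-network stream processing,'' INRIA
Research Report 6578, arXiv:0807.1720, 2008.

\bibitem{BCRR2} A.~Benoit, H.~Casanova, V.~Rehn-Sonigo, and Y.~Robert,
``Resource allocation for multiple concurrent in-network stream-processing
applications,'' INRIA Research Report 6864, arXiv:0903.0710, 2009.

\bibitem{SMW} U.~Srivastava, K.~Munagala, and J.~Widom, ``Operator placement
for in-network stream query processing,'' in \emph{Proc. PODS}, 2005.

\bibitem{Pietzuch} P.~Pietzuch, J.~Ledlie, J.~Shneidman, M.~Roussopoulos,
M.~Welsh, and M.~Seltzer, ``Network-aware operator placement for
stream-processing systems,'' in \emph{Proc. ICDE}, 2006.

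\bibitem{EL} R.~Eidenbenz and T.~Locher, ``Task allocation for distributed
stream processing,'' arXiv:1601.06060, 2016.

\bibitem{ST} H.~Shachnai and T.~Tamir, ``Polynomial time approximation schemes
for class-constrained packing problems,'' \emph{Journal of Scheduling},
vol.~4, 2001.

\bibitem{SSS} M.~Sindelar, R.~Sitaraman, and P.~Shenoy, ``Sharing-aware
algorithms for virtual machine colocation,'' in \emph{Proc. SPAA}, 2011.

\bibitem{Afrati} F.~Afrati, A.~Das~Sarma, S.~Salihoglu, and J.~Ullman, ``Upper
and lower bounds on the cost of a map-reduce computation,'' \emph{Proc. VLDB
Endowment}, vol.~6, 2013.

\bibitem{MNE} J.~Maheri, K.~K.~K. Namboodiri, and P.~Elia, ``Universal and
asymptotically optimal data and task allocation in distributed computing,''
arXiv:2601.05873, 2026.

\bibitem{Shannon49} C.~E. Shannon, ``The synthesis of two-terminal switching
circuits,'' \emph{Bell System Technical Journal}, vol.~28, 1949.

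\bibitem{Lupanov} O.~B. Lupanov, ``A method of circuit synthesis,''
\emph{Izvestiya VUZ, Radiofizika}, vol.~1, 1958.

\bibitem{LZ} A.~Lempel and J.~Ziv, ``On the complexity of finite sequences,''
\emph{IEEE Transactions on Information Theory}, vol.~22, 1976.

\bibitem{Shannon59} C.~E. Shannon, ``Coding theorems for a discrete source
with a fidelity criterion,'' \emph{IRE National Convention Record}, part~4,
1959.

\bibitem{SM} N.~Santhanam and D.~Modha, ``Optimal Lempel-Ziv based lossy
compression for memoryless data: how to make the right mistakes,''
arXiv:1210.4700, 2012.

\bibitem{CKLMS} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and
G.~Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,''
\emph{Combinatorica}, vol.~10, 1990.

\bibitem{KM} S.~Kundu and J.~Misra, ``A linear tree partitioning algorithm,''
\emph{SIAM Journal on Computing}, vol.~6, 1977.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
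bounded random variables,'' \emph{Journal of the American Statistical
Association}, vol.~58, 1963.

\end{thebibliography}
\end{document}
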